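# Short Lists on a Price Ladder: Tight Approximability of Min-Buying with Weighted Consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-buying pricing, a seller prices $n$ products and every consumer takes the cheapest one she can afford. If consumers have at most $\ell$ non-zero budgets each, an $O(\ell)$-approximation is known. That algorithm cannot respect a price ladder, i.e., a prescribed order of the prices. We ask whether a guarantee depending only on $\ell$ is possible under a ladder, and find that the answer depends on how consumers are counted.

Suppose that consumer profiles carry multiplicities written in binary. Then no constant ratio is possible even for $\ell=2$, unless P = NP. For every fixed $\ell\ge2$ we give a polynomial time algorithm with ratio $O((\log n/\log\log n)^{\ell-1})$. We prove that this is optimal up to a constant factor, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(N^\delta)})$ for all $\delta>0$. If consumers are instead listed one by one, we obtain an $O(\ell)$-approximation for all $\ell$, and ratio $4+\varepsilon$ for $\ell=2$. All results concern unlimited supply and extend to rank-buying with arbitrary budgets.

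## 1 Introduction

A firm pricing a product line usually knows the order of its prices beforehand: the premium model will not be cheaper than the basic one. Rusmevichientong, Van Roy and Glynn [18] added such a *price ladder* to their non-parametric pricing model and showed that it can make optimization easy. If each consumer has a single budget for all products of interest and buys the cheapest one, optimal prices can be found by dynamic programming. Aggarwal, Feder, Motwani and Zhu [1] used a ladder to obtain an approximation scheme for consumers who buy their most expensive affordable product.

Briest and Krysta [5] showed where this stops. Once budgets vary from product to product, their hardness results for min-buying hold with and without a ladder. One of their results, however, is stated for only one of the two cases. When consumers have at most $\ell$ non-zero budgets, they obtain an $O(\ell)$-approximation by a method of Balcan and Blum [3], provided that there is no ladder.

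The restriction has a clear cause. The algorithm keeps each product with probability $1/\ell$ and removes the others by giving them prohibitive prices. It then prices each remaining product for the consumers who have no other option left. Under a ladder, a prohibitive price for one product also removes all products above it.

We ask whether this is a weakness of the algorithm or a property of the problem. Can a ladder make pricing harder to approximate? We show that it can, and determine by how much when $\ell$ is fixed. The effect appears when the input is a table of consumer profiles with their frequencies, which makes no difference to the algorithm just described. It disappears when the input is a plain list of consumers.

### 1.1 Related Work

For $M$ consumers, the best single price is an $O(\log M)$-approximation [1], and ratio $O(n)$ is also easy [5]. Briest and Krysta prove lower bounds of the form $\log^\varepsilon M$, $\ell^\varepsilon$ and $n^\varepsilon$ under suitable complexity assumptions. Without a ladder, Briest [4] and Chalermsook et al. [6] established hardness for consumers with a single budget value. Chalermsook, Laekhanukit and Nanongkai [7] reached the nearly tight bound $\min\{\ell^{1-\varepsilon},n^{1/2-\varepsilon}\}$ under the Exponential Time Hypothesis. For fixed $\ell$, none of these results excludes a constant ratio. We know of no earlier ladder algorithm for general budgets that benefits from a fixed $\ell\ge2$.

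Inputs given as explicit distributions over profiles were studied by Briest [4], who proved hardness polynomial in $n$ when $\ell$ is unrestricted. Chawla et al. [8] give an approximation scheme for such inputs when buyers maximize utility and all order the items in the same way. Cui et al. [11] compare uniform and optimal prices for min-buyers with independent or exchangeable values. For many classical problems, weights do not change the approximation threshold [10]. Our problem is an exception.

### 1.2 Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

**Definition 1.** An instance of *weighted* UDP-MIN-PL consists of products $\mathcal P=[n]$, in unlimited supply, and a set $\mathcal C$ of consumer profiles. Profile $c$ has integer budgets $b(c,e)\ge0$, of which at most $\ell$ are non-zero, and a positive integer multiplicity $w(c)$. All numbers are written in binary. We seek prices $0<p(1)\le\dots\le p(n)$ maximizing
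$$r(p)=\sum_{c\in\mathcal C}w(c)\cdot\min\{p(e): p(e)\le b(c,e)\},$$
where the minimum of the empty set is $0$. The instance is *unweighted* if all multiplicities are 1.

We write $M=\sum_c w(c)$ and let $b_{\max}>0$ be the largest budget. Rational weights can be scaled to integers, so the weighted problem is the same as maximizing expected revenue under an explicitly given distribution.

Because of the ladder, we may say that a consumer buys the *first* product she can afford. Rounding every price up to the next budget value preserves the ladder and does not change what anyone can afford. Hence some optimal solution uses only prices from the set $\Lambda_0$ consisting of the non-zero budgets and $b_{\max}+1$.

Let $\mathrm{SUBEXP}=\bigcap_{\delta>0}\mathrm{DTIME}(2^{O(N^\delta)})$. Our strongest assumption is $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, which is also used in [5].

### 1.3 Contributions

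*Weighted Consumers:* For each fixed $\ell\ge2$, and assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the best ratio achievable in polynomial time is
$$\Theta\big((\log n/\log\log n)^{\ell-1}\big)$$
(Theorems 2.1 and 2.4). Each additional budget thus costs another factor of $\log n/\log\log n$, whereas without a ladder the ratio stays $O(\ell)$. The hidden constants and the exponent of the running time depend on $\ell$. Theorems 2.2 and 2.3 give lower bounds under weaker assumptions.

*Unweighted Consumers:* Let $c_\ell=\ell^\ell/(\ell-1)^{\ell-1}$, so that $c_2=4$ and $c_\ell<3\ell$. For every fixed $\varepsilon>0$ we achieve ratio $(1+\varepsilon)c_\ell$ in time polynomial in $M$ and the input length, for all $\ell\ge2$ (Theorem 3.1). This extends the $O(\ell)$ guarantee of [5] to the ladder case in the original model. It also shows that the very large multiplicities in our hard instances are necessary.

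| Variation | Previous upper | New upper | New lower {assumption} |
|---|---|---|---|
| No ladder, weighted or not | $O(\ell)$ | – | – |
| Ladder, unweighted | $O(\min\{\log M,n\})$ | $(1+\varepsilon)c_\ell$ | – |
| Ladder, weighted, fixed $\ell\ge2$ | $O(\min\{\log M,n\})$ | $O\big((\frac{\log n}{\log\log n})^{\ell-1}\big)$ | $\Omega\big((\frac{\log n}{\log\log n})^{\ell-1}\big)$ {NP ⊄ SUBEXP}; every constant {P ≠ NP} |

Figure 1: Min-buying with at most $\ell$ non-zero budgets per consumer. Previous bounds are from [1, 3, 5].

*Techniques:* To keep a consumer away from a cheap product, the seller may have to overprice a whole stretch of the ladder. Our reduction poses this choice at $q$ nested scales. Given a satisfying assignment, overpricing a $1/(2q)$ fraction at each scale suffices for all relevant consumers. Otherwise, the fraction of consumers helped at a scale is essentially bounded by the fraction of products given up there, and a product can be given up only once.

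Several ingredients come from earlier work.

- Geometric thresholds with inversely proportional multiplicities are from [5].
- The gadget for a single scale is close in spirit to Lee's Generalized Max-Dicut [15]. Recursive composition was used for polylogarithmic hardness by Halperin and Krauthgamer [13].
- Our algorithms use the random selection of [3]. The weighted algorithm also uses a decomposition with large branching degree, as Gamzu and Segev [12] do for tollbooth pricing.
- We guess rounded revenue contributions in the manner of Chekuri and Khanna [9], and meet them by the standard descent for max-closed constraints [14].

*Outline:* Section 2 treats weighted consumers and Section 3 unweighted ones. Section 4 transfers the results to rank-buying, and Section 5 lists open problems. Appendix A constructs the gadget.

## 2 Min-Buying with Weighted Consumers

### 2.1 Hardness of Approximation

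A *selection system* consists of disjoint finite sets $X,Y$ with $|X|=|Y|$, a finite label set $T$, and a rational probability distribution $\mu_{y,t}$ on $X$ for each $y\in Y$ and $t\in T$. The following consequence of known PCP theorems is proved in Appendix A.

**Proposition 2.1.** *There is a constant $\kappa\ge1$ such that, from a 3SAT formula $\varphi$ of size $N$ and a prime $q$, one can construct a selection system with the following properties.*

*(a) If $\varphi$ is satisfiable, there are $Z\subseteq X$ with $|Z|=|X|/q$ and $\tau:Y\to T$ such that $\mu_{y,\tau(y)}(Z)=1$ for all $y\in Y$.*

*(b) If $\varphi$ is unsatisfiable, then every $Z\subseteq X$ satisfies*
$$\frac1{|Y|}\sum_{y\in Y}\max_{t\in T}\mu_{y,t}(Z)\le\frac{|Z|}{|X|}+\frac2q .$$

*Either of the following size bounds can be achieved, in time polynomial in these bounds:*

*(i) $|X|\le(Nq)^\kappa$ and $|T|\le2^{q^\kappa}$;*

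*(ii) $|X|\le N^{\kappa\log q}$ and $|T|\le q^\kappa$.*

**Theorem 2.1.** *Fix $\ell\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. There is a constant $c>0$ such that no polynomial time algorithm approximates weighted UDP-MIN-PL within $c\,(\log n/\log\log n)^{\ell-1}$ for all sufficiently large $n$.*

*Proof.* Let $k=\ell-1$, let $q\ge k$ be a prime, and take the selection system of Proposition 2.1. Order $T$ arbitrarily. Order the alphabet $A=X\cup Y$ so that $X$ precedes $Y$.

**Products and Ladder:** The products are the words $a=a_1\dots a_q\in A^q$ in lexicographic order. Thus $n=|A|^q$.

**Thresholds:** A *slot* is a sequence $s=(a_1,t_1,\dots,a_q,t_q)\in(A\times T)^q$. It *belongs to* the product $a(s)=a_1\dots a_q$. Let $S=n|T|^q$ be the number of slots, and let $\Gamma=S\binom qk$. Order the slots lexicographically, and give the $i$-th slot $s$ the threshold $\theta(s)=\Gamma^i$.

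For a slot $s$, a position $j$ with $a_j\in Y$ and a letter $x\in X$, define:

- $g(s,j,x)$, the first product with prefix $a_1\dots a_{j-1}x$;
- $\theta(s,j,x)$, the threshold of the last slot with prefix $(a_1,t_1,\dots,a_{j-1},t_{j-1},x)$.

Since $x<a_j$, we have $g(s,j,x)<a(s)$ and $\theta(s,j,x)\le\theta(s)/\Gamma$.

**Consumers:** There is a profile for every choice of a slot $s$, a set $J\subseteq[q]$ of size $k$ with $a_j\in Y$ for all $j\in J$, and letters $(x_j)_{j\in J}\in X^J$. It has budget $\theta(s)$ for $a(s)$ and budget $\theta(s,j,x_j)$ for $g(s,j,x_j)$, for each $j\in J$. These $\ell$ products are distinct, because $g(s,j,x_j)$ first differs from $a(s)$ in position $j$. All other budgets are zero. The profile has weight
$$\frac1{\theta(s)}\prod_{j\in J}\mu_{a_j,t_j}(x_j).$$
For fixed $s$ and $J$ these weights sum to $1/\theta(s)$.

Profiles of weight zero are dropped. We calculate with the rational weights above, since scaling them to integers does not affect ratios. There are at most $S^2$ profiles, and each threshold has $O(S\log S)$ bits. So the instance can be built in time polynomial in $S$ and the size of the selection system.

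**Completeness:** Let $\varphi$ be satisfiable, take $Z$ and $\tau$ from (a), and extend $\tau$ to $X$ arbitrarily. Call a product *good* if none of its letters is in $Z$. Give a good product $a$ the price $\theta(s_a)$, where
$$s_a=(a_1,\tau(a_1),\dots,a_q,\tau(a_q)).$$
Give every other product the price of the next good product. There is one, because the last product has all its letters in $Y$. The map $a\mapsto s_a$ is increasing, so these prices respect the ladder.

Consider a profile of positive weight with slot $s_a$, where $a$ is good, and let $j\in J$. By (a) we have $x_j\in Z$, so no product with prefix $a_1\dots a_{j-1}x_j$ is good. The next good product $a'$ after $g(s_a,j,x_j)$ is at most $a$. It therefore has a prefix $a_1\dots a_{j-1}x'$ with $x'>x_j$. Hence
$$p(g(s_a,j,x_j))=\theta(s_{a'})>\theta(s_a,j,x_j).$$
The profile can afford only $a$, and pays $\theta(s_a)$.

Each pair $(a,J)$ with $a$ good and $a_j\in Y$ for all $j\in J$ thus contributes revenue 1. Counting these pairs gives
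$$r(p)\ge n\binom qk2^{-k}\Big(1-\frac1{2q}\Big)^{q-k}\ge n\binom qk2^{-k-1}.\tag{1}$$

**Soundness:** Let $\varphi$ be unsatisfiable and let $p$ respect the ladder. All non-zero budgets are thresholds. After rounding up, we may therefore assume that each price is a threshold or exceeds all thresholds.

A profile with slot $s$ now either *pays in full*, meaning that it pays $\theta(s)$, or pays at most $\theta(s)/\Gamma$. Profiles of the second kind contribute at most $S\binom qk/\Gamma=1$ in total.

Call a product *aligned* if its price is the threshold of a slot belonging to it. A word over $A$ is *alive* if it is a prefix of an aligned product, and *dead* otherwise. Extensions of dead words are dead.

*Claim. If the profile $(s,J,(x_j))$ pays in full, then $p(a(s))=\theta(s)$, and $a_1\dots a_{j-1}x_j$ is dead for every $j\in J$.*

The first statement holds because the profile's other budgets are below $\theta(s)$. For the second, let $a'$ be a product with prefix $a_1\dots a_{j-1}x_j$. The profile cannot afford $g(s,j,x_j)$, so the ladder gives
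$$\theta(s,j,x_j)<p(g(s,j,x_j))\le p(a')\le p(a(s))=\theta(s).$$
Every slot whose threshold lies in this range begins with $(a_1,t_1,\dots,a_{j-1},t_{j-1},x')$ for some $x'>x_j$. No such slot belongs to $a'$. Thus $a'$ is not aligned, which proves the claim.

For a word $u$ of length less than $q$, let $Z_u=\{x\in X: ux\text{ is dead}\}$. For a product $a$, write $a_{<j}=a_1\dots a_{j-1}$ and define
$$\xi_j(a)=\begin{cases}\max_t\mu_{a_j,t}(Z_{a_{<j}})&\text{if $a_{<j}$ is alive and $a_j\in Y$,}\\0&\text{otherwise.}\end{cases}$$
The price of an aligned product determines its slot, and all its prefixes are alive. By the claim,
$$r(p)\le1+\sum_{a\in A^q}\ \sum_{|J|=k}\ \prod_{j\in J}\xi_j(a).\tag{2}$$

Now choose $a$ uniformly at random. Let $\mathcal E_j$ be the event that $a_{<j}$ is alive and $a_1\dots a_j$ is dead. These events are pairwise disjoint. If $u$ is alive and has length $j-1$, then (b) yields
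$$\mathbb E[\xi_j\mid a_{<j}=u]\le\frac{|Z_u|}{2|X|}+\frac1q\le\Pr[\mathcal E_j\mid a_{<j}=u]+\frac1q.$$
If $u$ is dead, the left side is zero. Summing over positions, we obtain for every $i\ge0$
$$\mathbb E\Big[\sum_{j>i}\xi_j\ \Big|\ a_1,\dots,a_i\Big]\le2.\tag{3}$$

Let $\Phi_0=1$ and $\Phi_h=\mathbb E\sum_{j_1<\dots<j_h}\xi_{j_1}\cdots\xi_{j_h}$. The variable $\xi_j$ depends only on $a_1,\dots,a_j$. Fix $j_1,\dots,j_{h-1}$, condition on the first $j_{h-1}$ letters, and apply (3) to the sum over $j_h$. This shows $\Phi_h\le2\Phi_{h-1}$. Hence (2) gives
$$r(p)\le1+2^kn<2^{k+1}n.\tag{4}$$

By (1) and (4), we can decide whether $\varphi$ is satisfiable with any algorithm whose ratio on this instance is at most
$$\frac1{4^{k+1}}\binom qk=\Omega(q^k).\tag{5}$$

**Parameters:** By assumption, $\mathrm{3SAT}\notin\mathrm{DTIME}(2^{O(N^\delta)})$ for some $\delta>0$. Let $\gamma=\delta/(\kappa+1)$, choose a prime $q\in[N^\gamma,2N^\gamma]$, and use size bound (i). Then $\log|A|=O(\log q)$, so $q\le\log n=O(q\log q)$. It follows that $\log n/\log\log n=O(q)$, and (5) is $\Omega((\log n/\log\log n)^k)$.

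Moreover, $\log S=O(q^{\kappa+1})=O(N^\delta)$. For small enough $c$, an algorithm as in the theorem would therefore decide 3SAT in time $2^{O(N^\delta)}$. ∎

Other parameters give almost the same bound under a weaker assumption, and in terms of the whole input length.

**Theorem 2.2.** *Fix $\ell\ge2$ and $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,N})$, weighted UDP-MIN-PL has no polynomial time $(\log\sigma)^{\ell-1-\varepsilon}$-approximation, where $\sigma$ is the input length.*

*Proof.* Use size bound (ii) with a prime $q\in[\log^dN,2\log^dN]$, for a constant $d$. The reduction takes quasi-polynomial time, and
$$\log\sigma=O(q\log q\log N)=O(q^{1+1/d}\log q).$$
For sufficiently large $d$ and $N$, the gap (5) exceeds $(\log\sigma)^{k-\varepsilon}$. ∎

**Theorem 2.3.** *Unless P = NP, weighted UDP-MIN-PL has no polynomial time constant factor approximation, even for $\ell=2$.*

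*Proof.* For any fixed prime $q$ the reduction is polynomial, and for $k=1$ the gap (5) is $q/16$. ∎

### 2.2 A Matching Approximation

Both of our algorithms split the revenue into parts and describe a solution by the boundaries between them. Raising a boundary will harm at most one part. The next lemma shows that such problems are easy to approximate when there are logarithmically many parts.

**Lemma 2.1.** *Let $\Lambda$ be a finite totally ordered set, and let $\Omega=\{x\in\Lambda^B:x_1\le\dots\le x_B\}$. Let $f_1,\dots,f_B:\Omega\to\{0\}\cup[1/W,W]$ satisfy*
$$x\ge x'\ \text{ and }\ x_j=x'_j\quad\Longrightarrow\quad f_j(x)\ge f_j(x').\tag{6}$$
*Suppose that we can evaluate functions $\tilde f_j\ge f_j/\rho$, where $\rho\ge1$. Let $F=\max_x\sum_jf_j(x)$ and $0<\varepsilon<1$. With $(9/\varepsilon)^B\,\mathrm{poly}(B,|\Lambda|,\log(\rho W))$ evaluations and arithmetic operations, we can find $x\in\Omega$ such that $\sum_j\tilde f_j(x)\ge(1-\varepsilon)F/\rho$.*

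*Proof.* Assume $F>0$ and let $x^*$ attain $F$. Let $G$ be the integer power of two with $G\le F/\rho<2G$. There are $O(\log(2\rho BW))$ candidates for $G$.

Round each $f_j(x^*)/\rho$ down to a multiple $z_j$ of $\varepsilon G/B$. Then $\sum_jz_j\ge(1-\varepsilon)F/\rho$. The $z_j$ together consist of at most $2B/\varepsilon$ units, so there are at most $\binom{B+\lfloor2B/\varepsilon\rfloor}{B}\le(9/\varepsilon)^B$ candidates for $z$.

For each candidate pair $(G,z)$, run the following procedure.

> DESCENT: Set all $x_j$ to $\max\Lambda$. While $\tilde f_j(x)<z_j$ for some $j$, replace $x_j$ by its predecessor in $\Lambda$, and then replace $x_i$ by $\min\{x_i,x_j\}$ for all $i<j$. Abandon the run if the predecessor does not exist.

Each run has at most $B|\Lambda|$ iterations. We return the final vector with the largest value of $\sum_j\tilde f_j$.

In the run with the correct candidate, $x\ge x^*$ holds throughout. Indeed, if $x\ge x^*$ and $x_j=x_j^*$, then (6) gives $\tilde f_j(x)\ge f_j(x^*)/\rho\ge z_j$. An index $j$ is therefore chosen only when $x_j>x_j^*$. Its new value is still at least $x^*_j$, and hence at least $x_i^*$ for all $i<j$. So this run is not abandoned, and it ends with $\tilde f_j(x)\ge z_j$ for all $j$. ∎

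**Theorem 2.4.** *For every fixed $\ell$, weighted UDP-MIN-PL has a deterministic polynomial time $O((\log n/\log\log n)^{\ell-1})$-approximation.*

*Proof.* We solve a slightly more general problem by recursion.

**Requests:** A *request* consists of a weight $w$, a *target* $(e,b)$ and a set of *guards* $(g,b')$ with $g<e$. It is *served* if $p(e)\le b$ and $p(g)>b'$ for all its guards. A served request earns $w\cdot p(e)$.

For each profile $c$ and each product $e$ with $b(c,e)>0$, create a request of weight $w(c)$ with target $(e,b(c,e))$. Its guards are the pairs $(g,b(c,g))$ with $g<e$ and $b(c,g)>0$. It is served exactly when $c$ buys $e$. So the requests earn $r(p)$ in total, and each has at most $\ell-1$ guards.

**Subproblems:** Let $B=\max\{2,\lceil\log n\rceil\}$ and $D=\max\{1,\lceil\log_Bn\rceil\}$. Then $D=O(\log n/\log\log n)$. Append unwanted products to the ladder until there are $B^D$, and view the products as the leaves of a complete $B$-ary tree. A *block* is the interval of products below a node.

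Let $I$ be a block, $R$ a multiset of requests whose products all lie in $I$, and $\alpha\le\beta$ prices in $\Lambda_0$. Write $\mathrm{opt}(I,R,\alpha,\beta)$ for the most that $R$ earns under non-decreasing prices $I\to\Lambda_0\cap[\alpha,\beta]$. By induction on $k$, we construct a polynomial time algorithm $\mathcal A_k$ for these subproblems when each request has at most $k$ guards. Its ratio is
$$\rho_k=(6D)^k(k+1)!.$$
Applying $\mathcal A_{\ell-1}$ to the root block then proves the theorem.

Without guards, the earnings are a sum of functions of the individual prices, and dynamic programming along the ladder is exact. This gives $\mathcal A_0$ and also settles the case $|I|=1$. Now let $k\ge1$ and $|I|>1$. The *home* of a request is the smallest block of size greater than one that contains its target and all its guards.

**A Single Home:** Let $Q$ be a block with children $Q_1,\dots,Q_B$, and let $R_Q$ consist of the requests in $R$ with home $Q$. For given $\alpha'\le\beta'$, we approximate $\mathrm{opt}(Q,R_Q,\alpha',\beta')$ within $6(k+1)\rho_{k-1}$.

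Fix a set $O\subseteq[B]$ of *open* children, and call the others *closed*. Consider boundary prices $x_1\le\dots\le x_B$ in $\Lambda=\Lambda_0\cap[\alpha',\beta']$, and put $x_{B+1}=\beta'$. All products in a closed child $Q_i$ will get price $x_{i+1}$. An open child $Q_j$ will be priced within $[x_j,x_{j+1}]$.

For $j\in O$, define $R_j(x)$ as follows. Take the requests in $R_Q$ with target in $Q_j$ for which every guard $(g,b')$ outside $Q_j$ lies in a closed child $Q_i$ with $x_{i+1}>b'$. Then delete these outside guards. A request with home $Q$ either has no guards or has one outside its target's child. So the requests in $R_j(x)$ have at most $k-1$ guards. Put
$$f_j(x)=\mathrm{opt}(Q_j,R_j(x),x_j,x_{j+1}),$$
and let $\tilde f_j(x)$ be the value that $\mathcal A_{k-1}$ achieves on this subproblem. For $j\notin O$, put $f_j=\tilde f_j=0$. The combined prices on $Q$ are non-decreasing and earn at least $\sum_j\tilde f_j(x)$.

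Condition (6) holds, since raising coordinates other than $x_j$ can only enlarge both $R_j(x)$ and the interval $[x_j,x_{j+1}]$.

Let $p^*$ be optimal for $(Q,R_Q,\alpha',\beta')$, and let $x_j^*$ be the price of the first product of $Q_j$. Then $p^*$ maps each $Q_j$ into $[x^*_j,x^*_{j+1}]$. Open each child independently with probability $1/(k+1)$. For a request served by $p^*$, the probability that its target's child is open and all other children containing its guards are closed is at least
$$\frac1{k+1}\Big(1-\frac1{k+1}\Big)^k\ge\frac1{3(k+1)}.$$
In that event the request appears in the corresponding $R_j(x^*)$, and $p^*$ still serves it. Hence some $O$ satisfies
$$\sum_jf_j(x^*)\ge\frac{\mathrm{opt}(Q,R_Q,\alpha',\beta')}{3(k+1)}.$$
We try every $O$ and apply Lemma 2.1 with $\varepsilon=1/2$ and $\rho=\rho_{k-1}$. This gives the claimed ratio. The number of calls to $\mathcal A_{k-1}$ is $2^B18^B$ times a polynomial, which is polynomial by the choice of $B$.

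**Combining Homes:** Classify the requests by the height of their home in the tree. There are at most $D$ classes, so one of them earns a $1/D$ fraction of $\mathrm{opt}(I,R,\alpha,\beta)$ under optimal prices. We try every class and keep the best result.

Let $Q^1,\dots,Q^m$ be the blocks of the chosen height within $I$. Run the procedure above on each of them for all pairs $\alpha'\le\beta'$. By dynamic programming, choose $\alpha=y_0\le y_1\le\dots\le y_m=\beta$ in $\Lambda_0$ to maximize the sum of the values found for the blocks $Q^i$ with price ranges $[y_{i-1},y_i]$. The resulting prices respect the ladder.

One available choice sets $y_i$, for $0<i<m$, to the optimal price of the last product of $Q^i$. So this step loses no further factor, and the overall ratio is $D\cdot6(k+1)\rho_{k-1}=\rho_k$. Since $\mathcal A_k$ makes polynomially many calls to $\mathcal A_{k-1}$, its running time is polynomial for fixed $k$. ∎

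If $g<e$ and $b(c,g)\ge b(c,e)$, then $c$ never buys $e$, and we may set $b(c,e)=0$. Theorem 2.4 therefore also holds when $\ell$ bounds only the number of *distinct* non-zero budget values per consumer. The same is true of Theorem 3.1 below.

## 3 Min-Buying with Unweighted Consumers

When $M$ is small, we can split the revenue by price level instead of by position on the ladder. A single application of Lemma 2.1 then suffices.

Fix a rational $0<\varepsilon\le1/2$. Let $\lambda_i=(1+\varepsilon)^i\,\varepsilon b_{\max}/M$ for $i=0,\dots,K$, where $K$ is the least index with $\lambda_K>b_{\max}$. Then $K=O(\varepsilon^{-1}\log(M/\varepsilon))$. A *grid solution* respects the ladder and uses only these prices.

**Lemma 3.1.** *Let $\ell\ge2$ and let $p^*$ be optimal. Some grid solution earns at least $\frac{1-\varepsilon}{(1+\varepsilon)c_\ell}\,r(p^*)$.*

*Proof.* Setting all prices to $b_{\max}$ shows that $r(p^*)\ge b_{\max}$. Consumers who pay less than $\lambda_0$ therefore contribute at most $\varepsilon\,r(p^*)$.

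Raise prices below $\lambda_0$ to $\lambda_0$, and lower prices above $\lambda_K$ to $\lambda_K$. Treat each interval $[\lambda_{i-1},\lambda_i)$ independently. With probability $1/\ell$, round all prices in it down to $\lambda_{i-1}$. Otherwise, round them all up to $\lambda_i$. Every outcome respects the ladder.

Consider a consumer who buys $e$ under $p^*$, with $p^*(e)\in[\lambda_{i-1},\lambda_i)$. With probability at least $\frac1\ell(1-\frac1\ell)^{\ell-1}=1/c_\ell$, this interval is rounded down and every other interval containing the price of one of her products is rounded up.

In that event she can still afford $e$. If she now buys a product that she prefers to $e$, then it was unaffordable under $p^*$, so its price must have been rounded down. Its price was therefore in the same interval as that of $e$. Either way she pays $\lambda_{i-1}\ge p^*(e)/(1+\varepsilon)$. Taking expectations proves the lemma. ∎

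**Theorem 3.1.** *For every $\ell\ge2$ and rational $0<\varepsilon\le1/2$, weighted UDP-MIN-PL can be approximated deterministically within $(1+\varepsilon)c_\ell$, in time $(M/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ times a polynomial in the input length. For fixed $\varepsilon$ and unweighted instances this is polynomial, even if $\ell$ is not fixed.*

*Proof.* Encode a grid solution by $x_1\le\dots\le x_K$ in $\{0,\dots,n\}$, where $x_j$ is the number of products priced above $\lambda_{K-j}$. Put $x_{K+1}=n$. Counting from the top of the ladder, the products in positions $x_j+1,\dots,x_{j+1}$ have price $\lambda_{K-j}$. Let $f_j(x)$ be the revenue from these products. Nothing is sold at price $\lambda_K$, so the total revenue is $\sum_jf_j(x)$.

To verify (6), let $x\ge x'$ and $x_j=x_j'$. No price is lower under $x$ than under $x'$, and every product priced $\lambda_{K-j}$ under $x'$ keeps its price. A consumer who bought such a product can still afford it, and still cannot afford anything she prefers to it. Hence $f_j(x)\ge f_j(x')$.

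Apply Lemma 2.1 with $B=K$, $\tilde f_j=f_j$ and $\rho=1$. In time $(9/\varepsilon)^K$ times a polynomial, we obtain a $1-\varepsilon$ fraction of the best grid revenue. By Lemma 3.1 the ratio is at most $c_\ell(1+\varepsilon)/(1-\varepsilon)^2$. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

## 4 Rank-Buying

In UDP-RANK-PL each profile also has a ranking of the products, and buys the highest ranked one it can afford. We do not require budgets to decrease along the ranking.

**Theorem 4.1.** *Theorems 2.1–2.4 and 3.1 also hold for UDP-RANK-PL with at most $\ell$ non-zero budgets per profile.*

*Proof.* Min-buying is the special case in which every ranking is the ladder order, so the lower bounds carry over. The proofs in Section 3 use only that a consumer takes the first affordable product in a fixed order of preference. They apply unchanged.

For Theorem 2.4, create a request for each profile $c$ and each product $e$ with $b(c,e)>0$, as before. As guards, use only those products with non-zero budget that precede $e$ on the ladder and that $c$ ranks above $e$.

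If $c$ buys $e$, this request is served. Conversely, if it is served, then $c$ buys $e$ or a product further up the ladder, and so pays at least $p(e)$. A profile has at most $\ell$ requests, so the requests earn between $r(p)$ and $\ell\,r(p)$. The algorithm thus loses only an additional factor $\ell$. ∎

## 5 Conclusions and Open Problems

For consumers listed one by one, the $O(\ell)$ guarantee for min-buying survives a price ladder. For weighted consumers it does not, unless P = NP. Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, we have determined the best ratio for every fixed $\ell$ up to a constant factor.

Three questions remain. Is the ratio $4+\varepsilon$ optimal for unweighted instances with $\ell=2$? Can the guarantee of Theorem 2.4 be achieved with a running time whose exponent does not depend on $\ell$? What is the threshold for weighted instances when $\ell$ grows with $n$?

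## A Label Cover and Selection Systems

A *Label Cover* instance consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, alphabets $\Sigma_U$ and $\Sigma_V$, and a possibly partial map $\pi_f:\Sigma_U\to\Sigma_V$ for each edge $f$. A labeling $L$ satisfies $f=(u,v)$ if $\pi_f(L(u))=L(v)$.

**Theorem A.1.** *For every $0<\eta\le1/2$, possibly depending on $N$, a 3SAT formula of size $N$ can be reduced to a Label Cover instance with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than an $\eta$ fraction. Either of the following size bounds can be achieved, in time polynomial in these bounds:*

*(i) $|E|\le N^{1+o(1)}\mathrm{poly}(1/\eta)$, $|\Sigma_U|\le2^{\mathrm{poly}(1/\eta)}$ and $|\Sigma_V|\le\mathrm{poly}(1/\eta)$, by Moshkovitz and Raz [16];*

*(ii) $|E|\le N^{O(\log(1/\eta))}$ and $|\Sigma_U|,|\Sigma_V|\le\mathrm{poly}(1/\eta)$, by the PCP theorem and parallel repetition [2, 17].*

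We combine this with the standard list decoding bound for pairwise independent hashing.

*Proof of Proposition 2.1.* Apply Theorem A.1 with $\eta=q^{-4}$. Identify $\Sigma_V$ with a subset of $\mathbb F_q^d$, where $d\ge1$ is minimal. Let $H$ be the set of affine maps $\mathbb F_q^d\to\mathbb F_q$, so that $|H|\le q^2|\Sigma_V|$. For uniform $h\in H$, the values $h(\beta)$ with $\beta\in\Sigma_V$ are uniform and pairwise independent.

Let $X$ and $Y$ be disjoint copies of $E\times H$, and let $T=\Sigma_U$. The size bounds follow from those of Theorem A.1. For $y\in Y$, let $u(y)$ be the endpoint in $U$ of its edge. A sample from $\mu_{y,t}$ is drawn as follows.

1. Choose a uniform edge $f=(u(y),v)$ at $u(y)$.
2. Choose a uniform edge $f'$ at $v$.
3. Choose $h\in H$ uniformly subject to $h(\pi_f(t))=0$. If $\pi_f(t)$ is undefined, choose $h$ uniformly from $H$.
4. Output $(f',h)\in X$.

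(a) Let $L$ satisfy all edges. Put $\tau(y)=L(u(y))$. Let $Z$ consist of the pairs $(f',h)$ with $h(L(v))=0$, where $v$ is the endpoint of $f'$ in $V$. Then $|Z|=|X|/q$, and $\mu_{y,\tau(y)}(Z)=1$ for all $y$.

(b) Fix $Z\subseteq X$. For $v\in V$, let $z_v(h)$ be the fraction of edges $f'$ at $v$ with $(f',h)\in Z$. Define
$$m_v=\mathbb E_h\,z_v(h),\qquad\Delta_v(\beta)=\mathbb E_h[z_v(h)\mid h(\beta)=0]-m_v .$$
By pairwise independence, the functions
$$\chi_\beta(h)=\frac{q\cdot\mathbf 1[h(\beta)=0]-1}{\sqrt{q-1}}$$
are orthonormal. Also, $\mathbb E_h[z_v\chi_\beta]=\Delta_v(\beta)/\sqrt{q-1}$. Since $0\le z_v\le1$, Bessel's inequality gives $\sum_\beta\Delta_v(\beta)^2\le q$. So the list $\mathcal L_v=\{\beta:\Delta_v(\beta)>1/q\}$ has at most $q^3$ elements.

The distribution $\mu_{y,t}$ depends on $y$ only through $u=u(y)$. Let $t_u$ be a label maximizing $\mu_{y,t}(Z)$. Let $\psi$ be the fraction of edges $f=(u,v)$ with $\pi_f(t_u)\in\mathcal L_v$. Label each $u$ by $t_u$, and each $v$ by a random element of $\mathcal L_v$ if the list is non-empty. In expectation this satisfies at least a $\psi/q^3$ fraction of the edges. Hence $\psi\le q^3\eta=1/q$.

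If $y$ is uniform, then each of the edges $f$ and $f'$ in the sampling procedure is uniform in $E$. In particular, the mean of $m_v$ is $|Z|/|X|$. Reading $\Delta_v$ as zero on an undefined argument, we conclude that
$$\frac1{|Y|}\sum_y\max_t\mu_{y,t}(Z)=\mathbb E_{f=(u,v)}\big[m_v+\Delta_v(\pi_f(t_u))\big]\le\frac{|Z|}{|X|}+\frac1q+\psi\le\frac{|Z|}{|X|}+\frac2q.\qquad∎$$
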